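\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Minimax Fair Strategic Classification with Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner who faces $G$ groups of strategic agents, each with its own manipulation cost, and who wants to minimize the largest group error rate over the set of all classifiers. For separable costs, Diana, Sharifi-Malvajerdi and Vakilian solve this problem in time $O(n^G)$ on $n$ examples, under an assumption that forces all groups to order the feature space consistently. We remove both the exponential dependence and the assumption. For arbitrary separable costs, our algorithm finds an exact empirical optimum after evaluating at most $n+1$ classifiers on the sample. It runs in near-linear time on finite domains and in polynomial time for linear costs on polyhedra. It needs $O(\log(G/\delta)/\gamma^2)$ examples per group for excess error $\gamma$ and confidence $1-\delta$, which is optimal.

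We then allow arbitrary costs. If the set of all classifiers has strategic VC dimension at most $d$ within each group, the same algorithm is a $d$-approximation, and for every $d\ge2$ any smaller factor is NP-hard. Finally, we minimize overall error subject to minimax fairness with one minimum cut, under either half of the earlier assumption. For unrestricted separable costs, this second objective and minimax fairness over \emph{randomized} classifiers are both NP-hard to approximate within any additive constant below $1/2$.
\end{abstract}

\section{Introduction}
Consider a university that announces its admission rule. Applicants will adjust their records to meet the rule, and the adjustments they can afford depend on their circumstances. For one group, a tutor makes a higher test score the cheapest way in. For another, tutoring is out of reach but additional coursework is not. These groups differ in more than the size of their budgets: they disagree about which of two records is easier to obtain. The university must publish one rule for everyone, and it would like that rule to be accurate even on the group that it serves worst. If groups are defined by combinations of income, region and schooling, there may be hundreds of them. Can the best rule be found efficiently?

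\citet{DSV24} formalized this question as minimax group fairness in strategic classification. For the separable costs of \citet{HMPW16}, they give a learner that competes with the set of \emph{all} classifiers (their Theorems 3.3 and 3.4). With $G$ groups and $n$ examples, it takes time $O(n^G)$, and its guarantee asks for on the order of $(G\log n+\log(G/\delta))/\gamma^2$ examples from every group. It also needs a compatibility assumption on the costs, which rules out disagreements like the one above. Their second approach is polynomial in $G$, but it returns a randomized classifier and requires an oracle for weighted risk minimization.

In this paper, we show that minimax fairness under separable costs is tractable for any number of groups, with no compatibility assumption. The usual reduction to weighted risk minimization cannot give this result, because weighted risk minimization is NP-hard here. We use the maximum over groups directly. Starting from the classifier that accepts everyone, we repeatedly tighten a false positive budget for the group that currently looks worst. This produces a short nested sequence of classifiers, one of which is optimal on the sample.

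\subsection{Summary of Contributions}
\begin{itemize}[leftmargin=*]
\item For arbitrary separable costs, we learn a deterministic minimax fair classifier by evaluating at most $n+1$ threshold classifiers on the sample (Theorem~\ref{thm:main}). The only operation we need is to decide whether a given agent can get accepted by a given threshold classifier, and we show that this operation is unavoidable. The sample size per group falls to $O(\log(G/\delta)/\gamma^2)$, which is optimal.

\item We minimize the overall error among minimax fair classifiers with one additional minimum cut (Theorem~\ref{thm:II}). The assumption of \citet{DSV24} has two parts, and either one suffices for us.

\item Some restriction is needed for that second objective. For separable costs, it is NP-hard to distinguish instances where a randomized classifier has error at most $\eta$ in every group from instances where every classifier has overall error at least $1/2-\eta$ (Theorem~\ref{thm:hard}). In particular, the deterministic minimax problem is easy while its convex relaxation is hard.

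\item For general costs, we determine the best approximation factor exactly. It equals the largest strategic VC dimension $d$ of the set of all classifiers within a single group. Our algorithm attains $d$, still with $n+1$ evaluations (Theorem~\ref{thm:general}). For every $d\ge 2$, a smaller factor is NP-hard, even when each cost is a minimum of $d$ separable costs (Theorem~\ref{thm:tight}).
\end{itemize}

\subsection{Related Work}
The closest work is \citet{DSV24}, whose model, objectives and threshold classifiers we use. We know of no later improvement to their theorems for separable costs.

\paragraph*{Strategic Classification.}
\citet{HMPW16} treat one group whose cost is separable, or is a minimum of a few separable costs, and prove hardness for general metrics. \citet{ACPSY26} show that even local optima of accuracy are hard to find. Strategic VC dimension is due to \citet{SVXY23}, and \citet{ZC21} give sample bounds that depend only on the manipulation structure. \citet{ZCC21} minimize an additive objective by a minimum cut when manipulation is transitive. Our algorithm for the second objective uses the same construction, which goes back to \citet{Pic76}. What we add is that the nonconvex bounds on group errors can be written as arcs of the network. Hardness of minimizing overall error within $1/2-\eta$ is essentially the theorem of \citet{Fel06} on monomials. Theorem~\ref{thm:hard} strengthens its completeness so that one mixture is good for every agent. Our reductions use the multi-prover form of Label Cover, as in \citet{Fei98} and \citet{FGRW12}.

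\paragraph*{Algorithmic Fairness.}
Minimax group fairness was developed by \citet{MBS20} and \citet{DGKKR21}, and is closely related to multi-distribution learning \citep{HJZ22,ZZCDL24,Pen24}. The near-optimal agnostic algorithms in that literature output mixtures and do not avoid the cost of risk minimization. Our sample lower bound is a standard testing argument of the kind used there. \citet{LMZ24} show that a good deterministic predictor can be hard to find when risk minimization is easy. Separable costs exhibit the opposite separation.

\paragraph*{Fairness in Strategic Settings.}
\citet{HIV19} and \citet{MMDH19} study the disparities caused by unequal costs, and \citet{ZK26} study individual fairness. The algorithm closest to ours is that of \citet{ABBN22}. In a model with both gaming and improvement, they delete acceptance criteria until no false positive remains, and they observe that the result is best for all groups among rules with no false positives. Our objective trades false positives against false negatives within each group. We borrow three other classical ideas. Discarding a point only when it causes many errors resembles the noise-tolerant elimination algorithm of \citet{Val85}. Our greedy analysis follows the pattern of smallest-last orderings \citep{MB83} and of propagation for max-closed constraints \citep{JC95}. Lemma~\ref{lem:cover} uses the argument that bounds minimal spanning sets of intersection-closed classes \citep{HSW90}.

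\section{Model and Preliminaries}\label{sec:model}
An agent has features $x\in\X$, a group $g\in[G]$ and a label $y\in\{0,1\}$. Agents follow an unknown distribution $D$, with group conditionals $D_g$. Group $g$ has a known cost $c_g:\X\times\X\to\reals_+$, and every agent has some move of cost zero. Throughout, $\Hs=\{0,1\}^\X$. A classifier does not see the group.

Facing $h\in\Hs$, an agent chooses $z$ to maximize $h(z)-c_g(x,z)$. Her \emph{region} is
\[
N_g(x)=\{z\in\X: c_g(x,z)<1\}.
\]
As in \citet{DSV24}, $h$ \emph{accepts} the agent if $h(z)=1$ for some $z\in N_g(x)$, and \emph{rejects} her otherwise. A mistake is an accepted agent with $y=0$ or a rejected agent with $y=1$. We write $\ell_g(h)$ and $\ell(h)$ for the probability of a mistake under $D_g$ and $D$.

\begin{definition}[Objectives of the Learner]
Let $\mu=\inf_{h\in\Hs}\max_g\ell_g(h)$. A classifier $h$ is \emph{$\gamma$-minimax fair} if $\max_g\ell_g(h)\le\mu+\gamma$.
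\begin{itemize}
\item \textbf{Objective I}: find a $\gamma$-minimax fair classifier.
\item \textbf{Objective II}: minimize $\ell(h)$ over the $\gamma$-minimax fair classifiers. The infimum is denoted by $\OPT(\Hs,\gamma)$.
\end{itemize}
\end{definition}

For a distribution $p$ over $\Hs$ we put $\ell_g(p)=\mathbb{E}_{h\sim p}\,\ell_g(h)$, and likewise for $\ell(p)$. This is the transparent model of \citet{DSV24}, in which agents see the classifier that was drawn. \emph{Randomized Objective I} asks for $p$ with $\max_g\ell_g(p)\le\inf_{p'}\max_g\ell_g(p')+\gamma$.

The learner sees an i.i.d.\ sample $S=\{(x_i,g_i,y_i)\}_{i=1}^n$ with $n_g\ge1$ agents in group $g$. We abbreviate $N_i=N_{g_i}(x_i)$, write $\hat\ell_g,\hat\ell$ for empirical errors, and let $\hat\mu=\min_h\max_g\hat\ell_g(h)$. Let $\FP_g(h)$ be the number of accepted negative agents of group $g$ in $S$, and $\FN_g(h)$ the number of rejected positive ones. Thus $\hat\ell_g(h)=(\FP_g(h)+\FN_g(h))/n_g$.

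\begin{definition}[Separable Costs]
The cost $c_g$ is \emph{separable} if $c_g(x,z)=\max(b_g(z)-a_g(x),0)$ for some $a_g,b_g:\X\to\reals$ with $a_g(\X)\subseteq b_g(\X)$.
\end{definition}

For a separable cost, $N_g(x)=\{z:b_g(z)<a_g(x)+1\}$, so the regions within one group are nested. Regions of different groups can be unrelated. Indeed, any nonempty $R\subseteq\X$ is the region of every $x\in R$ when $a_g(z)=b_g(z)=2\cdot\one[z\notin R]$. If $D_g$ is moreover concentrated on one such $x$ and one label, we call $g$ a \emph{single-agent group with region $R$}.

Since $\X$ may be infinite, we must say how the algorithms access the costs.

\begin{definition}[Acceptance Query]
An \emph{acceptance query} specifies a classifier $h$ and an index $i$, and returns whether $h$ accepts agent $i$.
\end{definition}

Such a query simulates one agent, and $n$ of them give the empirical errors of one classifier. No optimization over classifiers is involved.

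\subsection{Learning Theory Preliminaries}
\begin{definition}[Within-Group Dimension]
Let $d_g$ be the VC dimension of the class $\{x\mapsto\one[h\text{ accepts }(x,g)]:h\in\Hs\}$. This is the strategic VC dimension of $\Hs$ under the single cost $c_g$.
\end{definition}

\begin{lemma}\label{lem:dim}
If $c_g$ is the pointwise minimum of $r$ separable costs, then $d_g\le r$.
\end{lemma}
\begin{proof}
Suppose $x_1,\dots,x_{r+1}$ are shattered. Each $x_i$ can be accepted alone, so it reaches a point $z_i$ that none of the others reaches. Two indices $i\ne j$ reach their points through the same separable cost $(a,b)$. Say $a(x_i)\le a(x_j)$. Then $b(z_i)<a(x_i)+1\le a(x_j)+1$, so $x_j$ reaches $z_i$, a contradiction.
\end{proof}

We make the usual measurability assumptions and use the following standard bound.

\begin{theorem}[Uniform Convergence; {\citealp[Theorem 6.8]{SB14}}]\label{thm:vc}
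There is an absolute constant $C_0$ such that the following holds for every class of VC dimension at most $d$. Given at least $C_0(d+\ln(2/\delta))/\epsilon^2$ i.i.d.\ labeled examples, with probability at least $1-\delta$ the empirical error of every member of the class is within $\epsilon$ of its true error.
\end{theorem}

Below, $\gamma,\epsilon,\delta\in(0,1)$, and $C$ is a sufficiently large absolute constant. The sizes $n_g$ are random. A guarantee that holds with probability $1-\delta$ ``provided that'' they are large means that, with probability at most $\delta$, they are large and the guarantee fails.

\subsection{Complexity Theory Preliminaries}
A Label Cover instance is a bipartite graph $(V,W,E)$ without isolated vertices, together with finite alphabets $\Sigma,\Gamma$ and maps $\pi_e:\Sigma\to\Gamma$ for $e\in E$. A labeling $\lambda$ maps $V$ to $\Sigma$ and $W$ to $\Gamma$. It satisfies $e=(v,w)$ if $\pi_e(\lambda(v))=\lambda(w)$.

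\begin{theorem}[Label Cover; \citealp{ALMSS98,Raz98}]\label{thm:lc}
For every $\kappa>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\kappa$ fraction of them.
\end{theorem}

In our hard instances, $\X$ is finite and $D$ and the costs are given as tables. We call a learner \emph{efficient} if, for fixed accuracy parameters, it runs in time polynomial in $|\X|$, $G$ and $1/\min_g\Pr_D[g]$, and succeeds with probability at least $2/3$. It outputs the table of a classifier, or a weighted list of tables in the randomized case. A reduction can sample from $D$ and compute the errors of the output. Hence an efficient learner whose errors distinguish the two sides of an NP-hard gap would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Separable Costs: An Efficient Learner for Any $G$}\label{sec:sep}
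In this section all costs are separable. Let $\phi(z)=(b_g(z))_{g\in[G]}$, and compare vectors coordinatewise. For $t\in(\reals\cup\{-\infty\})^G$, define the threshold classifier $f_t(z)=\one[\phi(z)\ge t]$. The theorems of \citet{DSV24} assume both of the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item Every nonempty positive set $h^{-1}(1)$ has a point that minimizes all the functions $b_g$ over it.
\item Every region has a point that maximizes all the functions $b_g$ over it.
\end{enumerate}
Their algorithm computes the numbers $t^i_g=\max_{z\in N_i}b_g(z)$ and searches the $G$-dimensional grid that these numbers generate.

Applied to sets of two points, (A1) says that $\phi(\X)$ is totally ordered. It therefore fails already for linear costs $c_g(x,z)=\max(\langle\beta_g,z-x\rangle,0)$ on a cube, as soon as two of the vectors $\beta_g$ are linearly independent. For Objective I we assume neither condition. Proofs omitted from this section are in Appendix~\ref{app:sep}.

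\subsection{Objective I: A Greedy Algorithm}
We score each point by the number of negative agents of each group who can reach it:
\[
m_g(z)=\bigl|\{i: g_i=g,\ y_i=0,\ z\in N_i\}\bigr|.
\]
For a vector of integer \emph{budgets} $k$, with $0\le k_g\le n_g$, define
\begin{equation}\label{eq:hk}
h_k(z)=\prod_{g}\one[m_g(z)\le k_g],\qquad
U_g(k)=\frac{k_g+\FN_g(h_k)}{n_g},\qquad U(k)=\max_gU_g(k).
\end{equation}
The quantity $U_g$ charges group $g$ for its whole budget, whether or not the budget is used. This creates a monotonicity that the true error lacks: lowering the budget of another group can never decrease $U_g$. So among smaller budget vectors, only those that lower the budget of the current worst group can improve $U$. Algorithm~\ref{alg:greedy} makes this forced move until it is no longer possible.

\begin{algorithm}[ht]
\SetAlgoNoLine
\KwIn{Sample $S$, costs $\{c_g\}_g$.}
Set $k_g\gets n_g$ for every $g$\;
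\While{true}{
Compute all $U_g(k)$ with at most $n$ acceptance queries to $h_k$, and record $k$\;
Choose $g\in\argmax_{g'}U_{g'}(k)$\;
\lIf{$k_g=0$}{leave the loop}
$k_g\gets k_g-1$\;
}
\KwOut{$\hat h=h_{\hat k}$, where $\hat k$ minimizes $U$ among the recorded vectors.}
\caption{Greedy Budget Tightening: Objective I}\label{alg:greedy}
\end{algorithm}

The budgets initially sum to $n$, so there are at most $n+1$ rounds. The first lemma does not use separability.

\begin{lemma}[The Greedy Path Suffices]\label{lem:greedy}
For arbitrary costs, $U(\hat k)\le\hat\mu$.
\end{lemma}
\begin{proof}
Fix any $h\in\Hs$. Let $k^*_g=\max\{m_g(z):h(z)=1\}$, with $k^*_g=0$ if $h\equiv0$. Every agent who reaches a positive point of $h$ is accepted, so $k^*_g\le\FP_g(h)$.

Initially $k\ge k^*$. As long as the chosen group $g$ has $k_g>k^*_g$, the loop continues and $k\ge k^*$ is preserved. Since the loop ends, there is a round in which $k\ge k^*$ and the chosen group has $k_g=k^*_g$. In that round $h_k\ge h$ pointwise, so $\FN_g(h_k)\le\FN_g(h)$. Therefore
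\[
U(\hat k)\le U(k)=U_g(k)=\frac{k^*_g+\FN_g(h_k)}{n_g}\le\hat\ell_g(h)\le\max_{g'}\hat\ell_{g'}(h).\qedhere
\]
\end{proof}

\begin{lemma}[Budgets Bound False Positives]\label{lem:chain}
For separable costs, every $h_k$ is a threshold classifier, and $\FP_g(h_k)\le k_g$ for all $g$.
\end{lemma}
\begin{proof}
List the numbers $a_g(x_i)+1$ of the negative agents of group $g$ in nonincreasing order. Let $t_g$ be entry $k_g+1$ of this list, or $-\infty$ if the list is shorter. Then $m_g(z)\le k_g$ if and only if $b_g(z)\ge t_g$, so $h_k=f_t$.

Suppose $h_k$ accepts some negative agents of group $g$. Their regions are nested, and the smallest one contains a point $z$ with $h_k(z)=1$. All of these agents reach $z$, so there are at most $m_g(z)\le k_g$ of them.
\end{proof}

Together the lemmas give $\max_g\hat\ell_g(\hat h)\le U(\hat k)\le\hat\mu$. The output is thus an exact empirical optimum over all classifiers.

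\begin{theorem}[Algorithm~\ref{alg:greedy}: Separable Costs]\label{thm:main}
For any separable costs, Algorithm~\ref{alg:greedy} outputs a threshold classifier $\hat h$ with $\max_g\hat\ell_g(\hat h)=\hat\mu$. It makes at most $n(n+1)$ acceptance queries, all to threshold classifiers, and uses $O(n^2)$ further operations. For any $D$, with probability at least $1-\delta$ the output is $\gamma$-minimax fair, provided that
\[
\min_g n_g\ge\frac{C\ln(2G/\delta)}{\gamma^2}.
\]
Including the queries, the algorithm can be implemented
\begin{enumerate}[label=(\roman*)]
\item with $O((n+G|\X|)\log(n+|\X|))$ operations, if $\X$ is finite and $a_g,b_g$ are given as tables;
\item in time polynomial in the input length, if $\X$ is a rational polyhedron given by inequalities, the $b_g$ are rational affine functions, and the $a_{g_i}(x_i)$ are given rationals;
\item with $O(n^2G)$ operations under (A2), given the numbers $t^i_g$.
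\end{enumerate}
\end{theorem}

Neither resource in the theorem can be dispensed with. The first proposition below shows that the sample size is optimal. The second shows that any general method for Objective I can be used to answer acceptance queries.

\begin{proposition}[Sample Lower Bound]\label{prop:samples}
Let $G\ge2$ and $\gamma,\delta\le1/8$. A learner that outputs a $\gamma$-minimax fair classifier with probability $1-\delta$ for every distribution with equally likely groups needs $n/G=\Omega(\log(G/\delta)/\gamma^2)$, even if $|\X|=1$.
\end{proposition}

\begin{proposition}[Necessity of Acceptance Queries]\label{prop:oracle}
Given separable costs on $\X$, a vector $t$ and an agent, one can write down a separable instance with $G+2$ groups on $\X\cup\{o,o'\}$ with the following property. For $\gamma<1/2$, every $\gamma$-minimax fair classifier $h$ has $h(o)=0$ if $f_t$ accepts the agent, and $h(o)=1$ otherwise.
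\end{proposition}

\subsection{Objective II: One Minimum Cut}
For the second objective we use a weaker condition than (A1) and (A2).

\begin{definition}[Single-Cover Property]
The costs have the \emph{single-cover property} if every region that is contained in a finite union of regions is contained in one of them.
\end{definition}

\begin{lemma}\label{lem:single}
Each of the following implies the single-cover property: (A1); (A2); closure of $\phi(\X)$ under coordinatewise maxima. The last condition includes the case $\phi(\X)=\prod_gb_g(\X)$.
\end{lemma}

Under this property, the sets of agents that a classifier can accept are described by implications between pairs of agents. The fairness constraints turn out to have the same form. Order group $g$ as $i_{g,1},\dots,i_{g,n_g}$ by nonincreasing $a_g(x_i)$. Every classifier accepts a prefix of this list. Let $e_g(r)$ be the empirical error of group $g$ when exactly the first $r$ agents are accepted. To forbid the length $r$, we require that accepting agent $r$ implies accepting agent $r+1$. Algorithm~\ref{alg:cut} writes all these implications as arcs.

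\begin{algorithm}[ht]
\SetAlgoNoLine
\KwIn{Sample $S$, separable costs $\{c_g\}_g$, parameters $\gamma,\epsilon$.}
Compute $\hat\mu$ with Algorithm~\ref{alg:greedy}, and set $\alpha=\hat\mu+\gamma+\epsilon$\;
Create vertices $[n]\cup\{s,s'\}$, and put $i_{g,0}=s$ and $i_{g,n_g+1}=s'$ for every $g$\;
Add an arc $i\to j$ of infinite capacity whenever $N_i\subseteq N_j$\;
Add an arc $i_{g,r}\to i_{g,r+1}$ of infinite capacity whenever $0\le r\le n_g$ and $e_g(r)>\alpha$\;
Add a unit arc $s\to i$ if $y_i=1$, and a unit arc $i\to s'$ if $y_i=0$\;
Find a minimum $s$--$s'$ cut, with source side $\{s\}\cup A$\;
\KwOut{$f_t$, where $t_g=\max\{a_g(x_i)+1:g_i=g,\ i\notin A\}$ and $\max\emptyset=-\infty$.}
\caption{Fair Minimum Cut: Objective II}\label{alg:cut}
\end{algorithm}

\begin{theorem}[Algorithm~\ref{alg:cut}: Guarantees]\label{thm:II}
Suppose the costs are separable and have the single-cover property. Algorithm~\ref{alg:cut} uses $O(n^2)$ acceptance queries to threshold classifiers, $O(n^2)$ further operations, and one minimum cut on $n+2$ vertices. For any $D$, with probability at least $1-\delta$ its output $f_t$ satisfies
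\begin{itemize}
\item Fairness: $\max_g\ell_g(f_t)\le\mu+\gamma+2\epsilon$, and
\item Accuracy: $\ell(f_t)\le\OPT(\Hs,\gamma)+\epsilon$,
\end{itemize}
provided that $\min_gn_g\ge C\ln(2G/\delta)/\epsilon^2$.
\end{theorem}

Unlike Theorem~\ref{thm:main}, this result cannot be extended to all separable costs.

\begin{theorem}[Hardness of Overall Error and of Randomization]\label{thm:hard}
Fix $\eta\in(0,1/4)$. For separable costs on a finite domain, with single-agent groups, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Some distribution $p$ over classifiers has $\max_g\ell_g(p)\le\eta$.
\item Every classifier $h$ has $\ell(h)\ge1/2-\eta$.
\end{itemize}
Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner solves Randomized Objective I for a fixed $\gamma<1/2$. Nor can one guarantee $\ell(h)\le\OPT(\Hs,\gamma)+\epsilon$ for a fixed $\epsilon<1/2$, even if $h$ need not be fair.
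\end{theorem}

The constant $1/2$ is sharp. A fair coin between the two constant classifiers has error $1/2$ in every group, and the better of the two has overall error at most $1/2$. The theorem also shows that the weighted risk minimization oracle of \citet{DSV24} is NP-hard to implement in the setting of Theorem~\ref{thm:main}(i).

\section{General Cost Functions: An Optimal Approximation}\label{sec:gen}
We now drop separability. The definitions in~\eqref{eq:hk}, Algorithm~\ref{alg:greedy} and Lemma~\ref{lem:greedy} remain valid. What changes is that the false positives of a group may no longer share one positive point. However, a few points always account for all of them. Proofs omitted from this section are in Appendix~\ref{app:gen}.

\begin{lemma}[Few Points Cover the False Positives]\label{lem:cover}
For arbitrary costs with $d_g<\infty$, and every $k$, we have $\FP_g(h_k)\le d_gk_g$.
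\end{lemma}
\begin{proof}
Let $P$ be the set of negative agents of group $g$ in $S$ that $h_k$ accepts. Choose a smallest set $\{z_1,\dots,z_r\}$ of positive points of $h_k$ such that every agent in $P$ reaches one of them. By minimality, for each $j$ some agent $i_j\in P$ reaches $z_j$ and no other point of the set. For $J\subseteq[r]$, the indicator of $\{z_j:j\in J\}$ accepts $i_j$ exactly when $j\in J$. These $r$ agents are shattered, so $r\le d_g$. Hence $|P|\le\sum_{j=1}^rm_g(z_j)\le d_gk_g$.
\end{proof}

\begin{theorem}[Algorithm~\ref{alg:greedy}: General Costs]\label{thm:general}
Let $d\ge1$, and suppose $d_g\le d$ for all $g$. Algorithm~\ref{alg:greedy} makes at most $n(n+1)$ acceptance queries, and on a finite domain it uses $O(n^2|\X|)$ operations in total. Its output satisfies $\max_g\hat\ell_g(\hat h)\le d\hat\mu$. For any $D$, with probability at least $1-\delta$,
\[
\max_g\ell_g(\hat h)\le d\mu+\gamma,
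\qquad\text{provided that}\qquad
\min_gn_g\ge\frac{Cd\ln(2G/\delta)}{\gamma^2}.
\]
\end{theorem}

The algorithm does not need to know $d$, and its running time does not depend on $d$. By Lemma~\ref{lem:dim}, the theorem applies when each cost is a minimum of $d$ separable costs, that is, when each group has $d$ ways to manipulate. The factor $d$ cannot be improved even in that case.

\begin{theorem}[The Factor $d$ Is Optimal]\label{thm:tight}
Fix an integer $d\ge2$. On finite domains where each cost is a minimum of at most $d$ separable costs, it is NP-hard to distinguish $\mu\le1/d$ from $\mu=1$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner outputs a classifier with $\max_g\ell_g(h)\le\rho\mu+\gamma$ for fixed $1\le\rho<d$ and $\gamma<1-\rho/d$.
\end{theorem}

\section{Conclusion and Discussion}
Over the set of all classifiers, the approximability of deterministic minimax fairness is governed by the dimension within a single group, however many groups there are and however their costs relate. Dimension one, which includes all separable costs, allows an exact solution. Dimension $d$ allows a factor of $d$ and no better.

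The method also handles other kinds of error. If $U_g(k)$ is replaced by $\psi_g(k_g,\FN_g(h_k))$, where $\psi_g$ is nondecreasing in both arguments, the proof of Lemma~\ref{lem:greedy} is unchanged. With Lemma~\ref{lem:chain}, this gives an exact empirical minimizer of $\max_g\psi_g(\FP_g,\FN_g)$ for separable costs.

Our results do not cover costs of infinite within-group dimension, such as norms on $\reals^m$. There the oracle-based algorithms of \citet{DSV24} for restricted hypothesis classes still apply. We also leave open the optimal sample size in Theorem~\ref{thm:general} when $d$ is large.

\appendix

\section{Missing Proofs of Section~\ref{sec:sep}}\label{app:sep}

\subsection{Objective I}
\begin{lemma}[Generalization]\label{lem:gen}
Suppose $d_g\le d$ for all $g$. With probability at least $1-\delta$, we have $|\hat\ell_g(h)-\ell_g(h)|\le\epsilon$ for all $g$ and $h$, and hence $|\hat\mu-\mu|\le\epsilon$, provided that $\min_gn_g\ge C_0(d+\ln(2G/\delta))/\epsilon^2$.
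\end{lemma}
\begin{proof}
Condition on $g_1,\dots,g_n$. The examples of group $g$ are then $n_g$ independent draws from $D_g$. Apply Theorem~\ref{thm:vc}, with failure probability $\delta/G$, to the class that defines $d_g$, and take a union bound over the groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Empirical optimality and the form of the classifiers follow from Lemmas~\ref{lem:greedy} and~\ref{lem:chain}. There are at most $n+1$ rounds. After an initial sort, each uses at most $n$ queries and $O(n)$ operations, since $G\le n$.

By Lemma~\ref{lem:dim}, $d_g\le1$. Lemma~\ref{lem:gen} with $\epsilon=\gamma/2$ gives
\[
\max_g\ell_g(\hat h)\le\max_g\hat\ell_g(\hat h)+\gamma/2=\hat\mu+\gamma/2\le\mu+\gamma .
\]

For (i), sort $\X$ by $b_g$ for each $g$, and sort the agents of group $g$ by $a_g$. Maintain the positive set of $h_k$, which only shrinks, and a pointer to its first point in each of the $G$ lists. Lowering $k_g$ raises $t_g$, which deletes points from the front of list $g$. After each deletion, advance all pointers past deleted points. Each point is deleted once and pointers only move forward, so this takes $O(n+G|\X|)$ operations overall. An agent of group $g$ is accepted exactly when the first remaining point $z$ of list $g$ exists and has $b_g(z)<a_g(x_i)+1$. Thus positive agents become rejected in sorted order, each at most once. The values $U_g$ therefore change $O(n)$ times in total, and we keep them in a heap. We store only the index of the best round and recover $\hat k$ by a second run. Together with sorting, this gives the stated bound.

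For (ii), $f_t$ accepts agent $i$ exactly when
\[
\inf\{b_{g_i}(z):z\in\X,\ \phi(z)\ge t\}<a_{g_i}(x_i)+1,
\]
which one linear program decides. For (iii), (A2) provides a point $z\in N_i$ with $\phi(z)=t^i=(t^i_g)_g$. Hence $f_t$ accepts $i$ exactly when $t^i\ge t$, which takes $O(G)$ operations to check.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:samples}]
Let $\X$ be one point and let all costs be zero. Under $D^0$, the group is uniform and the label is an independent fair coin. Let $D^{j,\pm}$ be the same, except that $\Pr[y=1\mid g=j]=1/2\pm2\gamma$. Under $D^{j,+}$, the constant $1$ has largest group error $1/2$ and the constant $0$ has $1/2+2\gamma$. So the learner must output $1$. Under $D^{j,-}$ it must output $0$.

Let $P_0=(D^0)^n$ and $P_\pm=\frac1G\sum_j(D^{j,\pm})^n$. The density of $D^{j,\pm}$ with respect to $D^0$ is $1\pm4\gamma(2y-1)\one[g=j]$. For a fixed sign, the product of the densities for $j$ and $j'$ has mean $1+16\gamma^2/G$ if $j=j'$, and mean $1$ otherwise. Hence
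\[
\chi^2(P_\pm\|P_0)=\frac{(1+16\gamma^2/G)^n-1}{G}.
\]
The learner's guarantee gives $\mathrm{TV}(P_+,P_-)\ge1-2\delta\ge3/4$. Since $\mathrm{TV}(P_\pm,P_0)\le\frac12\sqrt{\chi^2(P_\pm\|P_0)}$, the displayed quantity is at least $9/16$. Thus $n/G\ge\ln(1+9G/16)/(16\gamma^2)$.

Next,
\[
\mathrm{KL}(D^{1,+}\|D^{1,-})\le\frac1G\cdot\frac{16\gamma^2}{1/4-4\gamma^2}\le\frac{86\gamma^2}{G}.
\]
The Bretagnolle--Huber inequality, $P(B)+Q(B^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $B$, gives $2\delta\ge\frac12e^{-86\gamma^2n/G}$. Thus $n/G\ge\ln(1/(4\delta))/(86\gamma^2)$. The larger of the two bounds is $\Omega(\log(G/\delta)/\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $N\subseteq\X$ be the region of the given agent. Create the following groups.
\begin{itemize}
\item For each $g\in[G]$, a single negative agent at $o'$ with region $\{z\in\X:b_g(z)<t_g\}\cup\{o'\}$.
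\item A single positive agent at $o$ with region $N\cup\{o\}$.
\item Two equally likely negative agents at $o'$ and $o$, with regions $\{o'\}$ and $\{o,o'\}$. For this group, $a=b$ takes the value $0$ at $o'$, $2$ at $o$, and $4$ on $\X$.
\end{itemize}
Suppose $f_t$ accepts the given agent. Then $f_t$, extended by zero, makes no mistakes, whereas any $h$ with $h(o)=1$ has error at least $1/2$ in the last group.

Suppose instead that $f_t$ rejects her. The indicator of $\{o\}$ has largest group error $1/2$. If $h(o)=0$, then either $h$ rejects the positive agent, or $h(z)=1$ for some $z\in N$. In the latter case $b_g(z)<t_g$ for some $g$, so $h$ accepts the negative agent of group $g$. Either way, some group has error $1$.
\end{proof}

\subsection{Objective II}
\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $N,R_1,\dots,R_r$ be regions, and suppose there is $z_j\in N\setminus R_j$ for every $j$. It suffices to find $z\in N$ with $\phi(z)\ge\phi(z_j)$ for all $j$. Each $R_j$ is defined by an upper bound on one coordinate of $\phi$, so such a point lies in no $R_j$.

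Under (A2), take the common maximizer in $N$. If $\phi(\X)$ is closed under maxima, take $z$ with $\phi(z)=\max_j\phi(z_j)$. This point satisfies the upper bound that defines $N$, because every $z_j$ does. Finally, (A1) makes $\phi(\X)$ totally ordered, and hence closed under maxima.
\end{proof}

\begin{lemma}[Cuts Are Fair Classifiers]\label{lem:cut}
Under the hypotheses of Theorem~\ref{thm:II}, the output of Algorithm~\ref{alg:cut} minimizes $\hat\ell(h)$ over all $h\in\Hs$ with $\max_g\hat\ell_g(h)\le\alpha$.
\end{lemma}
\begin{proof}
Call $A\subseteq[n]$ \emph{closed} if $i\in A$ and $N_i\subseteq N_j$ imply $j\in A$. The set of agents accepted by any classifier is closed. Conversely, let $A$ be closed, and define $t$ from $A$ as in the algorithm. The positive set of $f_t$ is $\X\setminus\bigcup_{j\notin A}N_j$, so $f_t$ rejects every $j\notin A$. If it rejected some $i\in A$, then $N_i\subseteq\bigcup_{j\notin A}N_j$. The single-cover property would give $N_i\subseteq N_j$ for some $j\notin A$, contradicting closedness. So $f_t$ accepts exactly $A$.

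No arc of the first kind leaves $\{s\}\cup A$ if and only if $A$ is closed. In that case, $A$ contains a prefix of each group's list, of some length $r_g$. An arc $i_{g,r}\to i_{g,r+1}$ then leaves $\{s\}\cup A$ if and only if $r=r_g$. Therefore the finite cuts are exactly the accepted sets of classifiers with $\max_g\hat\ell_g\le\alpha$. One exists because $\alpha\ge\hat\mu$. The capacity of such a cut counts the positive agents outside $A$ and the negative agents inside $A$, so it equals $n\hat\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:II}]
We have $N_i\subseteq N_j$ exactly when the threshold classifier $\one[b_{g_j}(z)\ge a_{g_j}(x_j)+1]$ rejects $i$. So the network can be built with $n^2$ queries, which gives the resource bounds.

By Lemma~\ref{lem:gen}, with probability at least $1-\delta/2$ all group errors are estimated within $\epsilon/4$. Let $\omega_g=\Pr_D[g]$ and $\hat\omega_g=n_g/n$. Hoeffding's inequality and a union bound over subsets of $[G]$ give
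\[
\Pr[\|\hat\omega-\omega\|_1>\epsilon/4]\le2^Ge^{-n\epsilon^2/32}.
\]
This is at most $\delta/2$, since the size condition can hold only if $n\ge CG\ln(2G/\delta)/\epsilon^2$. Because $\ell=\sum_g\omega_g\ell_g$ and $\hat\ell=\sum_g\hat\omega_g\hat\ell_g$, the two events together give $|\hat\ell(h)-\ell(h)|\le\epsilon/2$ for every $h$.

For fairness, $\max_g\ell_g(f_t)\le\alpha+\epsilon/4\le\mu+\gamma+2\epsilon$. For accuracy, let $h$ be $\gamma$-minimax fair. Then
\[
\max_g\hat\ell_g(h)\le\mu+\gamma+\epsilon/4\le\hat\mu+\gamma+\epsilon/2\le\alpha.
\]
Lemma~\ref{lem:cut} gives $\hat\ell(f_t)\le\hat\ell(h)$, and so $\ell(f_t)\le\ell(h)+\epsilon$. Take the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose integers $q\ge2/\eta$ and $L\ge q^2\ln(1/\eta)$. Apply Theorem~\ref{thm:lc} with $\kappa=\eta/(q^2L^2)$, and let $\X=V\times\Sigma\times\Z_{q^2}$. Consider the following experiment.
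\begin{enumerate}
\item Draw $w\in W$ with probability proportional to its degree. Draw $q$ independent uniform edges $e_i=(v_i,w)$ at $w$.
\item Independently draw uniform functions $\theta:\Gamma\to\Z_q$ and $\sigma:\Sigma\to\Z_{q^2}$, and a uniform $y\in\{0,1\}$.
\end{enumerate}
Each outcome defines a single-agent group, whose weight is the probability of that outcome. Its label is $y$, and its region is
\[
\bigcup_{i=1}^q\Bigl\{(v_i,u,r):\ r\equiv\theta(\pi_{e_i}(u))+yi \pmod q\quad\text{or}\quad r=\sigma(u)\Bigr\}.
\]
Since $q$ and the alphabets are constant, there are polynomially many groups, each of inverse polynomial weight.

\emph{Completeness.} Suppose $\lambda$ satisfies every edge. For $r\in\Z_{q^2}$, let $h^r$ be the indicator of $\{(v,\lambda(v),r):v\in V\}$, and let $p$ be uniform over these classifiers. Fix a group. We have $\pi_{e_i}(\lambda(v_i))=\lambda(w)$ for all $i$. If $y=1$, the values $\theta(\lambda(w))+i$ cover $\Z_q$, so every $h^r$ accepts the agent. If $y=0$, then $h^r$ accepts her only if $r\equiv\theta(\lambda(w))\pmod q$ or $r=\sigma(\lambda(v_i))$ for some $i$. At most $2q$ of the $q^2$ values of $r$ qualify. Hence $\ell_g(p)\le2/q\le\eta$ for every group.

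\emph{Soundness.} Suppose no labeling satisfies more than a $\kappa$ fraction of the edges, and fix $h$. Put
\[
A_v=\{u\in\Sigma:h(v,u,r)=1\text{ for some }r\}.
\]
Condition on step 1, and let $B_i=\pi_{e_i}(A_{v_i})$. Let $P_y$ be the probability of acceptance over $\theta$ and $\sigma$ when the label is $y$. The conditional error is $\frac12-\frac12(P_1-P_0)$. There are three cases.
\begin{enumerate}[label=(\alph*)]
\item Some $|A_{v_i}|$ exceeds $L$. The events $h(v_i,u,\sigma(u))=1$ for $u\in A_{v_i}$ are independent, and each has probability at least $q^{-2}$. Any one of them causes acceptance. Hence $P_1-P_0\le1-P_0\le e^{-L/q^2}\le\eta$.
\item The sets $B_1,\dots,B_q$ are pairwise disjoint. Define $\theta'$ to be $\theta+i$ on $B_i$ and $\theta$ elsewhere. The map $\theta\mapsto\theta'$ is a bijection. Whether the $i$th part of the region contains a positive point depends on $\theta$ only through its values on $B_i$. So the agent with $(\theta,\sigma,1)$ is accepted exactly when the agent with $(\theta',\sigma,0)$ is. Hence $P_1=P_0$.
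\item Otherwise, some $i\ne j$ have $|A_{v_i}|,|A_{v_j}|\le L$ and $B_i\cap B_j\ne\emptyset$.
\end{enumerate}
Let $\zeta$ be the probability of the event in (c) for a fixed pair $i\ne j$. We bound it with a random labeling. Label each $v$ by a uniform element of $A_v$. Independently, for each $w$, draw a uniform edge $e'=(v',w)$ and a fresh uniform $u'\in A_{v'}$, and label $w$ by $\pi_{e'}(u')$. Use an arbitrary label whenever the relevant set is empty. For a uniform edge $e=(v,w)$, the pair $(e,e')$ has the distribution of $(e_i,e_j)$. When the event occurs for this pair, $e$ is satisfied with conditional probability at least $L^{-2}$. Thus $\zeta/L^2\le\kappa$, and case (c) has probability at most $q^2L^2\kappa=\eta$. Altogether $\mathbb{E}[P_1-P_0]\le2\eta$, so $\ell(h)\ge1/2-\eta$.

\emph{Consequences.} In the soundness case, every distribution $p'$ has $\max_g\ell_g(p')\ge\ell(p')\ge1/2-\eta$. In the completeness case, a solution to Randomized Objective I has largest group error at most $\eta+\gamma$. These are distinguishable when $2\eta<1/2-\gamma$.

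For Objective II, note that $\mu\in\{0,1\}$, because all groups are single agents. If $\mu=0$, then $\OPT(\Hs,\gamma)=0$. If $\mu=1$, every classifier is minimax fair, and in the completeness case some $h^r$ has $\ell(h^r)\le\ell(p)\le\eta$. So completeness gives $\OPT(\Hs,\gamma)\le\eta$ in either event. A classifier with error at most $\OPT(\Hs,\gamma)+\epsilon$ then distinguishes the cases when $2\eta<1/2-\epsilon$.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The query count is as before. On a finite domain, the regions and the scores $m_g$ take $O(n|\X|)$ operations to compute, and so does each round. By Lemmas~\ref{lem:cover} and~\ref{lem:greedy}, for every $g$,
\[
\hat\ell_g(\hat h)\le\frac{d\hat k_g+\FN_g(\hat h)}{n_g}\le d\,U(\hat k)\le d\hat\mu .
\]

The population bound is trivial if $d\mu+\gamma\ge1$. Otherwise, fix $h^*$, independently of the sample, with
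\[
\max_g\ell_g(h^*)\le\mu+\frac{\gamma}{3d}\le\frac1d.
\]
Condition on $g_1,\dots,g_n$. The indicator that $h^*$ errs on an agent of group $g$ has variance at most $1/d$. Bernstein's inequality gives
\[
\Pr\Bigl[\hat\ell_g(h^*)>\ell_g(h^*)+\frac{\gamma}{3d}\Bigr]
\le\exp\Bigl(-\frac{n_g\gamma^2/(9d^2)}{2/d+2\gamma/(9d)}\Bigr)
\le\exp\Bigl(-\frac{n_g\gamma^2}{20d}\Bigr)\le\frac{\delta}{2G}.
\]
So $\hat\mu\le\mu+2\gamma/(3d)$ with probability at least $1-\delta/2$. By Lemma~\ref{lem:gen}, with probability at least $1-\delta/2$ all group errors are estimated within $\gamma/3$. When both events hold,
\[
\max_g\ell_g(\hat h)\le d\hat\mu+\gamma/3\le d\mu+\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Apply Theorem~\ref{thm:lc} with $\kappa=1/d$, and let $\X=(V\times\Sigma)\cup O$, where $O=\{o_1,\dots,o_d\}$. For each $v\in V$, create a positive single-agent group with region $\{v\}\times\Sigma$.

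A \emph{conflict} consists of a vertex $w\in W$, edges $e_j=(v_j,w)$ and labels $u_j\in\Sigma$ for $j\in[d]$, such that the values $\pi_{e_j}(u_j)$ are pairwise distinct. Write $z_j=(v_j,u_j)$. For each conflict, create a group whose agents are negative and uniformly distributed on $O$. Its cost is
\[
c(x,z)=\min_{j\in[d]}\max\bigl(b^j(z)-b^j(x),0\bigr),
\qquad
b^j(z)=\begin{cases}0&z\in O\setminus\{o_j\},\\2&z\in\{o_j,z_j\},\\4&\text{otherwise.}\end{cases}
\]
Through component $j$, the agent at $o_j$ reaches $O\cup\{z_j\}$. Through the other components she reaches only points of $O$. So her region is $O\cup\{z_j\}$. For fixed $d$ there are polynomially many groups, and we make them equally likely.

\emph{Completeness.} Suppose $\lambda$ satisfies every edge, and let $h$ be the indicator of $\{(v,\lambda(v)):v\in V\}$. It accepts every positive agent. In a conflict, $h(z_j)=1$ implies $\pi_{e_j}(u_j)=\lambda(w)$, which holds for at most one $j$. Since $h$ vanishes on $O$, that group has error at most $1/d$. Hence $\mu\le1/d$.

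\emph{Soundness.} Suppose some $h$ has error below $1$ in every group. Then $h$ accepts every positive agent, so we can choose $\lambda(v)$ with $h(v,\lambda(v))=1$ for each $v$. At any $w$, the incident edges $e=(v,w)$ give at most $d-1$ distinct values $\pi_e(\lambda(v))$. Otherwise $d$ of them would form a conflict with $h(z_j)=1$ for all $j$, and its group would have error $1$. Label each $w$ by its most frequent value. This satisfies at least a $1/(d-1)>\kappa$ fraction of the edges. So if no labeling satisfies more than a $\kappa$ fraction, then $\mu=1$.

Finally, a classifier with $\max_g\ell_g(h)\le\rho\mu+\gamma$ has largest group error at most $\rho/d+\gamma<1$ in the first case. In the second case every classifier has largest group error $1$. A learner with this guarantee would therefore distinguish the two.
\end{proof}

\end{document}
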